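# Exact Sparse Representation Recovery without a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carioni and Del Grande gave conditions under which a convex regularized problem returns as many extreme points as the ground truth contains. The first of them is the source condition. We ask what happens when it fails, as it typically does in their example of two measures coupled by a Wasserstein distance. For a general class of regularizers, we prove that the dual certificates then diverge like $\lambda^{-1/3}$, where $\lambda$ is the regularization parameter. After rescaling they converge to a *horizon certificate*, which solves an explicit convex problem. If this certificate is non-degenerate, the sparse representation is still recovered exactly. The extreme points move by $\lambda^{1/3}$, and noise of size $\lambda^{2/3}$ is admissible, in place of the usual $\lambda$. Both exponents are sharp, and the certificate condition is necessary up to a borderline case. For transport regularizers, we characterize the source condition and show that, when it fails, the spikes split along the edges of the optimal plan. We verify non-degeneracy for heat kernels with a large constant offset. We also show that if only one of the two measures splits, the number of reconstructed extreme points tends to infinity as $\lambda\to0$, even without noise.

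*Keywords:* convex optimization, duality, extreme points, optimal transport, source condition, sparsity.

## 1 Introduction

Let $K:X\to Y$ be a linear operator from a Banach space to a Hilbert space, and let $G$ be convex and positively 1-homogeneous. We study the reconstruction of $u_0\in X$ from a noisy version of $y_0=Ku_0$ through

$$\inf_{u\in X}\ \tfrac12\|Ku-y_0-w\|^2+\lambda G(u).\tag{1.1}$$

Following the representer theorems [4, 5], we call $u_0$ sparse if it is a combination of finitely many, say $n$, extreme points of $\{G\le1\}$. *Exact sparse representation recovery* means that, for small $\lambda$ and $w$, the minimizer of (1.1) is unique and is uniquely represented by $n$ nearby extreme points.

Duval and Peyré [16] proved this property for the total variation of measures. Carioni and Del Grande [8] formulated it for general $G$, under their Metric Non-Degenerate Source Condition. Further results cover piecewise constant images [11], demixing and group sparsity [9], and shallow neural networks [13]. All these theorems work with noise $\|w\|\le\alpha\lambda$ and rest on the *source condition*

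$$\operatorname{Im}K_*\cap\partial G(u_0)\neq\emptyset.\tag{1.2}$$

Without (1.2), the minimal-norm certificate on which their hypotheses are imposed does not exist.

The third example of [8] shows that (1.2) is a real restriction. There $u=(\mu,\nu)$ is a pair of positive measures of equal mass on the circle, $K$ is a smooth convolution, and $G=W_1(\mu,\nu)+\|\mu\|+\|\nu\|$. The non-zero extreme points are multiples of $(\delta_x,\delta_y)$. A certificate is a smooth pair with $\varphi(x)+\psi(y)\le2+\operatorname{dist}(x,y)$, with equality on the optimal plan. If a spike at $x$ sends mass both left and right, then $\varphi'(x)$ must equal both $1$ and $-1$. So (1.2) fails already for

$$u_0=(2\delta_0,\ \delta_{-1}+\delta_1).\tag{1.3}$$

In fact it fails for almost every sparse pair that is not contained in a half circle (Remark 6.2). This leads to our question.

> *Can the sparse representation be recovered exactly when no certificate exists, and what decides whether it is?*

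We answer it for general regularizers whose extreme points are smoothly parametrized near those of $u_0$. The results are as follows.

1. The dual solutions, multiplied by $\lambda^{1/3}$, converge to the minimizer $p_*$ of $\frac12\|p\|^2+F(p)$ over a cone. Here $F$ is an explicit barrier involving the inverse Hessians of the certificate (Theorem 3.5). The reconstruction error is of exact order $\lambda^{1/3}$ (Theorem 4.1). Neither statement requires $p_*$ to be non-degenerate.
2. If $p_*$ is non-degenerate, exact sparse representation recovery holds for $\|w\|\le\alpha\lambda^{2/3}$ (Theorem 5.1). There is a converse up to a borderline case, and the exponent $2/3$ is optimal (Theorem 5.2).
3. For transport regularizers, each spike breaks into a copy, of size $\lambda^{1/3}$, of the distribution of the forces that the cost exerts on it (Theorem 6.3). For the quadratic cost and non-degenerate $p_*$, a generic pair with $n_1$ and $n_2$ spikes is reconstructed with exactly $n_1+n_2-1$ spikes in *each* measure (Theorems 6.4 and 6.6). The representation by extreme points is thus recovered, although the number of spikes is not.
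4. For (1.3), and whenever only one of the two measures splits, the number of extreme points of the solution tends to infinity as $\lambda\to0$. This holds for every injective $C^2$ convolution (Theorem 6.5).

The exponent has a simple origin. Splitting a spike by a distance $h$ about its barycenter lowers $\lambda G$ by order $\lambda h$ and raises the fidelity term by order $h^4$.

The scheme of passing to a limit certificate and comparing it with a precertificate is that of [16]. Limit certificates for colliding positive spikes appear in [14], but there the cluster belongs to the ground truth and (1.2) holds. Spikes also double on thin grids [17], as an effect of discretization. Assumption 2.1 below is one step of facial reduction [3]. Fractional expansions governed by singular multipliers are classical for programs without Lagrange multipliers [2], and there is a mechanical analogue in frameworks that are prestress stable but infinitesimally flexible [10]. We know of no earlier theorem on exact recovery of the representation when (1.2) fails.

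### 1.1 Outline of the paper

Section 2 fixes the setting. Section 3 rescales the dual problem and finds its limit. Section 4 proves the cube-root law and introduces the non-degeneracy condition. Section 5 contains the recovery theorem and its converse. Section 6 treats transport regularizers, using a lemma proved in the appendix.

## 2 Notations and Preliminaries

Let $X$ be a dual Banach space, $Y$ a real Hilbert space with scalar product $(\cdot,\cdot)$, and $K$ weak\*-to-weak continuous with pre-adjoint $K_*$. Let $\Theta$ be a compact metric space, $e:\Theta\to X$ weak\* continuous, and $c:\Theta\to(0,\infty)$ continuous. We consider

$$G(u)=\min\Big\{\int c\,d\gamma:\ \gamma\in M^+(\Theta),\ \int e\,d\gamma=u\Big\},\tag{2.1}$$

with $\min\emptyset=+\infty$, and call a minimizer $\gamma$ a *representation* of $u$. By Choquet's theorem, every regularizer of [8] has this form, with $\Theta$ the weak\* closure of the extreme points and $c\equiv1$.

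We assume that $A=K\circ e$ is norm continuous, and write

$$A\gamma=\int A\,d\gamma,\qquad \eta_p(\theta)=(p,A(\theta))\quad(p\in Y).$$

The ground truth is $u_0=\sum_{i=1}^n m_i^0\,e(\theta_i)$, with $m^0_i>0$ and distinct $\theta_i$.

**Assumption 2.1.**

1. Each $\theta_i$ has an open neighbourhood, identified with an open subset of $\mathbb R^{d_i}$, on which $A$ and $c$ are $C^2$. We put $H_i(p)=-\nabla^2\eta_p(\theta_i)$.
2. The cone
$$\mathcal C=\{p\in Y:\ \eta_p\le0\text{ on }\Theta,\ \ \eta_p(\theta_i)=0\text{ for all }i\}$$
contains an element $q$ with $H_i(q)\succ0$ for all $i$. We fix $q$ and put $Z=\{\eta_q=0\}$.
3. The following convex set is non-empty:
$$\mathcal R=\{r\in Y:\ \eta_r(\theta_i)=c(\theta_i)\text{ for all }i,\ \ \eta_r<c\text{ on }Z\setminus\{\theta_1,\dots,\theta_n\}\}.$$

Assumption 2.1 is in force throughout. In the examples $Z$ is finite, and item 3 is strict complementarity for a finite linear program.

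The letters $C,\kappa$ denote positive constants that may change from line to line. Choose disjoint small open balls $U_i$ centered at $\theta_i$ such that

$$-\eta_q(\theta)\ge\kappa|\theta-\theta_i|^2\quad\text{on }U_i,\tag{2.2}$$

and let $U=\bigcup_iU_i$. For $r\in\mathcal R$, the open sets $\{c-\eta_r-L\eta_q>0\}$ increase with $L$ and cover the compact set $\Theta\setminus U$. Hence

$$c-\eta_r-L\eta_q\ge\kappa\quad\text{on }\Theta\setminus U\text{ for all large }L.\tag{2.3}$$

For $j=0,1,2$, let $V_j\subset Y$ be the span of the partial derivatives of $A$ of order at most $j$ at $\theta_1,\dots,\theta_n$. Note that $\mathcal C\subset V_1^\perp$. Finally, let

$$\Pi=\Big\{m\in[0,\infty)^n:\ \sum_im_iA(\theta_i)=y_0\Big\}.$$

This polyhedron contains $m^0$. It is bounded, because $\sum_im_ic(\theta_i)=(r,y_0)$ for $m\in\Pi$ and $r\in\mathcal R$.

**Definition 2.2 (Defects).** The defect of $r\in\mathcal R$ is $g(r)=\big(\nabla(c-\eta_r)(\theta_i)\big)_{i=1}^n$. We denote by $\mathcal D$ the closure of the convex set $g(\mathcal R)$.

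## 3 Minimization Problems

The representations of the minimizers of (1.1) are exactly the minimizers of

$$\min_{\gamma\in M^+(\Theta)}\ \tfrac12\|A\gamma-y_0-w\|^2+\lambda\int c\,d\gamma.\tag{3.1}$$

They exist by weak\* compactness. We first examine the constrained problem without noise.

**Proposition 3.1.** *The minimizers of $\int c\,d\gamma$ subject to $A\gamma=y_0$ are the measures $\sum_im_i\delta_{\theta_i}$ with $m\in\Pi$. In particular $G(u_0)=(r,y_0)$ for all $r\in\mathcal R$. Moreover,*

$$0\in g(\mathcal R)\ \Longrightarrow\ (1.2)\ \Longrightarrow\ 0\in\mathcal D.$$

*Proof.* If $A\gamma=y_0$, then $\int\eta_q\,d\gamma=0$, so $\gamma$ is concentrated on $Z$. Thus $\int c\,d\gamma\ge(r,y_0)$, with equality exactly when $\gamma$ is concentrated on the $\theta_i$.

Condition (1.2) says that some $p$ satisfies $\eta_p\le c$ with equality at every $\theta_i$. If $g(r)=0$, then $p=r+Lq$ has this property for large $L$, by (2.2) and (2.3). Conversely, given such a $p$, the vector $(1-\varepsilon)p+\varepsilon r$ lies in $\mathcal R$ and has defect $\varepsilon g(r)$. ∎

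**From here to the end of Section 5 we assume $0\notin\mathcal D$**, so that the source condition fails.

### 3.1 Optimality conditions and rescaling

Put $h=\lambda^{1/3}$ and $W=w/h^2$. For $\gamma\in M^+(\Theta)$, set

$$p_h=\frac{y_0+w-A\gamma}{h^2},\qquad f_h=c-\frac{\eta_{p_h}}h.$$

The usual dual variable is $p_h/h$. Differentiating (3.1) shows that $\gamma$ is a minimizer if and only if

$$f_h\ge0\ \text{ on }\Theta,\qquad f_h=0\ \text{ on }\operatorname{supp}\gamma.\tag{3.2}$$

Define the convex functional

$$F_h(p)=\frac1h\Big(G(u_0)-\frac{(p,y_0)}h\Big)\ \text{ if }\eta_p\le hc,\qquad F_h(p)=+\infty\ \text{ otherwise}.$$

By (3.2), $(p-p_h,A\gamma)\le0$ whenever $\eta_p\le hc$. Since $A\gamma=y_0+h^2(W-p_h)$, this says that $W-p_h\in\partial F_h(p_h)$. Hence

$$p_h=p_h(W)=\operatorname*{argmin}_{p\in Y}\ \tfrac12\|p-W\|^2+F_h(p).\tag{3.3}$$

In particular, $p_h$ is the same for all minimizers $\gamma$. As a proximal map, $W\mapsto p_h(W)$ is non-expansive.

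For any bounded family $(p_h)$, optimal or not, define $f_h$ as above and put

$$t_i^h=f_h(\theta_i)/h,\qquad g_i^h=\nabla f_h(\theta_i).$$

Since $h\nabla^2f_h=h\nabla^2c-\nabla^2\eta_{p_h}$, Taylor's formula gives, as $h\to0$,

$$h^{-1}f_h(\theta_i+hz)=t_i^h+g_i^h\cdot z+\tfrac12z\cdot H_i(p_h)z+o(1)\quad\text{in }C^2_{\rm loc}(\mathbb R^{d_i}).\tag{3.4}$$

If $f_h\ge0$, we also have

$$F_h(p_h)=\sum_im_it_i^h\ge0\quad\text{for every }m\in\Pi.\tag{3.5}$$

### 3.2 The horizon certificate

For a vector $g$ and a symmetric matrix $H$, let

$$Q(g,H)=\sup_z\big(-g\cdot z-\tfrac12z\cdot Hz\big)\in[0,\infty].$$

This equals $\frac12g\cdot H^{-1}g$ when $H\succ0$. It is finite exactly when $H\succeq0$ and $g\in\operatorname{Im}H$. With the convention $0\cdot\infty=0$, define

$$E(g,p)=\sup_{m\in\Pi}\sum_im_i\,Q(g_i,H_i(p)),\qquad F(p)=\min_{g\in\mathcal D}E(g,p).$$

The function $E$ is jointly convex and lower semi-continuous, and $E(g,p)\ge\kappa|g|^2/\|p\|$. So the minimum is attained, and $F$ is convex and weakly lower semi-continuous. It depends only on the matrices $H_i(p)$, and is non-increasing in them. Moreover,

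$$F(q)<\infty,\qquad F(tp)=F(p)/t\quad(t>0),\qquad F(p)\ge\kappa/\|p\|,\tag{3.6}$$

where the last bound uses $0\notin\mathcal D$.

**Definition 3.2 (Horizon certificate).** For $W\in Y$, let

$$p_*(W)=\operatorname*{argmin}_{p\in\mathcal C}\ \tfrac12\|p-W\|^2+F(p).$$

We call $p_*=p_*(0)$ the horizon certificate of $u_0$.

Differentiating along the ray through the minimizer gives

$$F(p_*(W))=(p_*(W)-W,\ p_*(W))>0.\tag{3.7}$$

The next two lemmas say that $F_h$ converges, in the sense of Mosco, to $F$ restricted to $\mathcal C$.

**Lemma 3.3.** *Suppose that, along a sequence $h\to0$, we have $p_h\rightharpoonup p$ and $F_h(p_h)$ is bounded. Then $p\in\mathcal C$, and $t^h,g^h$ are bounded. If $g^h\to g$ along a subsequence, then $g\in\mathcal D$ and, along it, $\liminf F_h(p_h)\ge E(g,p)$. In particular $\liminf F_h(p_h)\ge F(p)$.*

*Proof.* By (3.5) with $m=m^0$, the numbers $t_i^h\ge0$ are bounded. Since $\eta_{p_h}=h(c-f_h)$, we get $p\in\mathcal C$. The left side of (3.4) is non-negative, so choosing a unit vector $z$ opposite to $g_i^h$ bounds $g_i^h$.

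Pass to a subsequence with $(t^h,g^h)\to(t,g)$. Then (3.4) gives $t_i\ge Q(g_i,H_i(p))$, and (3.5) gives $\lim F_h(p_h)\ge E(g,p)$.

It remains to show $g\in\mathcal D$. Fix $r\in\mathcal R$, and let $b_h$ be the projection of $r-p_h/h$ onto $V_0$. Then $\eta_{b_h}(\theta_i)=ht_i^h$, so $\|b_h\|=O(h)$. The vector $r_h=p_h/h+b_h$ satisfies $\eta_{r_h}(\theta_i)=c(\theta_i)$ and $\eta_{r_h}\le c+O(h)$ on $\Theta$. Since $c-\eta_r\ge\kappa$ on $Z\setminus U$, we have $(1-\sqrt h)r_h+\sqrt h\,r\in\mathcal R$ for small $h$. The defects of these vectors converge to $g$. ∎

**Lemma 3.4.** *For every $p\in\mathcal C$ there is a family $p_h\to p$ with $\limsup F_h(p_h)\le F(p)$.*

*Proof.* Fix $\varepsilon>0$ and $r\in\mathcal R$, and let $p'=p+\varepsilon q$. By linear programming duality there is $b\in Y$ with

$$\eta_b(\theta_i)\ge Q(g_i(r),H_i(p'))\ \text{ for all }i,\qquad(b,y_0)=E(g(r),p').$$

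Adding a small positive multiple of $r$ to $b$ makes the inequalities strict and increases $(b,y_0)$ by at most $\varepsilon$. Put $p_h=p'+hr-h^2b$. Then

$$f_h=c-\eta_r-\eta_{p'}/h+h\eta_b\ \ge\ c-\eta_r-(\varepsilon/h)\eta_q-Ch.$$

We claim that $f_h\ge0$ for small $h$. On $\Theta\setminus U$ this follows from (2.3). For $\theta=\theta_i+hz\in U_i$, (2.2) gives $f_h(\theta)/h\ge\varepsilon\kappa|z|^2-C|z|-C$, which is positive outside a fixed ball of $z$. On that ball, by (3.4), $f_h(\theta)/h$ converges uniformly to

$$\eta_b(\theta_i)+g_i(r)\cdot z+\tfrac12z\cdot H_i(p')z>0.$$

This proves the claim.

Thus $F_h(p_h)=(b,y_0)\le E(g(r),p')+\varepsilon$. Since $H_i(p')\succ0$, the function $E(\cdot,p')$ is continuous, and its infimum over $g(\mathcal R)$ is $F(p')\le F(p)$. A diagonal argument as $\varepsilon\to0$ concludes. ∎

**Theorem 3.5 (Convergence of the rescaled dual solutions).** *If $h\to0$ and $W_h\to W$, then $p_h=p_h(W_h)$ satisfies*

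$$p_h\to p_*(W)\ \text{ strongly},\qquad F_h(p_h)\to F(p_*(W)).$$

*Every limit point of $g^h$ minimizes $E(\cdot,p_*(W))$ on $\mathcal D$. Moreover, for each $\alpha$, the quantities $p_h(W)$, $F_h(p_h(W))$, $t^h$ and $g^h$ are bounded uniformly for $\|W\|\le\alpha$ and small $h$.*

*Proof.* In (3.3), compare $p_h$ with the family that Lemma 3.4 provides for $q$. Since $F_h\ge0$, this bounds $p_h$ and $F_h(p_h)$ uniformly. Lemma 3.3 then bounds $t^h$ and $g^h$.

Comparing instead with the family for $p_*(W)$ gives

$$\limsup\Big(\tfrac12\|p_h-W_h\|^2+F_h(p_h)\Big)\le\tfrac12\|p_*(W)-W\|^2+F(p_*(W)).$$

By Lemma 3.3 and weak lower semi-continuity of the norm, every weak limit point of $p_h$ equals $p_*(W)$, and both terms converge separately. Convergence of the norms gives strong convergence. The statement on $g^h$ follows from Lemma 3.3. ∎

## 4 Localized properties of the solutions

The natural set of parameters is now

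$$N_{\alpha,\lambda_0}=\{(\lambda,w):\ 0<\lambda\le\lambda_0,\ \|w\|\le\alpha\lambda^{2/3}\}.$$

For small $\lambda$ it contains every region of the form $\|w\|\le C\lambda$.

**Theorem 4.1 (Cube-root law).** *For every $\alpha>0$ there are $\lambda_0,C>0$ such that, for $(\lambda,w)\in N_{\alpha,\lambda_0}$, every minimizer $\gamma$ of (3.1) satisfies*

$$C^{-1}\lambda^{2/3}\le\sum_i\int_{U_i}|\theta-\theta_i|^2\,d\gamma\le C\lambda^{2/3},\tag{4.1}$$

$$\gamma(\Theta\setminus U)+\Big\|\sum_i\gamma(U_i)A(\theta_i)-y_0\Big\|\le C\lambda^{1/3}.\tag{4.2}$$

*If $\lambda\to0$ and $\lambda^{-2/3}w\to W$, the minimizers $u_\lambda$ of (1.1) satisfy*

$$\frac{Ku_\lambda-y_0}{\lambda^{2/3}}\to W-p_*(W),\qquad\frac{G(u_0)-G(u_\lambda)}{\lambda^{1/3}}\to2F(p_*(W))>0.\tag{4.3}$$

*Proof.* Write $W_h=w/h^2$. By (3.2),

$$A\gamma-y_0=h^2(W_h-p_h),\qquad\int c\,d\gamma=\frac{(p_h,A\gamma)}h=G(u_0)-hF_h(p_h)+h(p_h,W_h-p_h).$$

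Theorem 3.5 and (3.7) now give (4.3). We also obtain $A\gamma-y_0=O(h^2)$ and $\int c\,d\gamma=G(u_0)+O(h)$, uniformly on $N_{\alpha,\lambda_0}$. In particular the mass of $\gamma$ is bounded, and

$$\int(-\eta_q)\,d\gamma=-(q,A\gamma-y_0)=O(h^2).\tag{4.4}$$

Together with (2.2), this is the upper bound in (4.1).

Let $\ell=c-\eta_r-L\eta_q$ be as in (2.3). Then $\int\ell\,d\gamma=O(h)$. On $U_i$ we have $|\ell|\le C|\theta-\theta_i|$, so $\int_U|\ell|\,d\gamma=O(h)$ by Cauchy–Schwarz. Hence $\gamma(\Theta\setminus U)=O(h)$. Since $A$ is Lipschitz on each $U_i$, (4.2) follows. In particular, all limit points of the weights $(\gamma(U_i))_i$ as $h\to0$ belong to $\Pi$.

At a point $\theta\in U_i\cap\operatorname{supp}\gamma$, both $f_h$ and $\nabla f_h$ vanish. Since $|\nabla^2f_h|\le C/h$ on $U_i$, we get $t_i^h\le C|\theta-\theta_i|^2/h^2$. Integrating and using (3.5),

$$\frac C{h^2}\sum_i\int_{U_i}|\theta-\theta_i|^2\,d\gamma\ \ge\ \sum_i\gamma(U_i)\,t_i^h=F_h(p_h)+o(1).$$

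The right side is bounded away from zero, by Lemma 3.3 and (3.6). ∎

**Remark 4.2.** At noise level $\delta$, the customary choice $\lambda\asymp\delta$ gives an error of exact order $\delta^{1/3}$ in the positions. The choice $\lambda\asymp\delta^{3/2}$ improves it to $\delta^{1/2}$.

### 4.1 Non-Degenerate Horizon Condition

**Definition 4.3.** We say that $u_0$ satisfies the *Non-Degenerate Horizon Condition* (NDHC) if

- (i) $A(\theta)\in V_0$ for every $\theta\in Z$;
- (ii) $p_*$ is an interior point of $\mathcal C$ relative to $V_1^\perp$.

Condition (i) says that every zero of $\eta_q$ is forced by its zeros at the $\theta_i$. Condition (ii) is modelled on the relative interior condition of [20]. In Section 6, (i) follows from connectedness of the optimal plan, and (ii) from non-degeneracy of the maxima of the certificate.

**Lemma 4.4.** *Under the NDHC there are $\alpha,\lambda_0,C>0$ with the following property. For $(\lambda,w)\in N_{\alpha,\lambda_0}$, the function $f_h$ has at most one zero within distance $Ch$ of each $\theta_i$, and no other zero. Moreover $H_i(p_h)\succeq\kappa I$.*

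*Proof.* Decompose $p_h=p_h^\perp+hr_h$, with $p_h^\perp\in V_1^\perp$ and $r_h\in V_1$. Then

$$\eta_{r_h}(\theta_i)=c(\theta_i)-ht_i^h,\qquad\nabla\eta_{r_h}(\theta_i)=\nabla c(\theta_i)-g_i^h.$$

These values determine $r_h$, so $r_h$ is bounded by Theorem 3.5. By non-expansiveness,

$$\|p_h^\perp-p_*\|\le\|p_h-p_*\|\le\alpha+\|p_h(0)-p_*\|.$$

By (ii), we can therefore fix $\alpha,\varepsilon>0$ such that $p_h^\perp-\varepsilon q\in\mathcal C$ for small $h$. This gives $H_i(p_h)\succeq\kappa I$ and

$$f_h\ge c-\eta_{r_h}-(\varepsilon/h)\eta_q.\tag{4.5}$$

Suppose that $f_h$ has zeros outside $U$ along a sequence $h\to0$. Up to a subsequence, they converge to some $\theta\notin U$, and $r_h\to\bar r$. By (4.5), $\theta\in Z$ and $c(\theta)\le\eta_{\bar r}(\theta)$. On the other hand, $\bar r-r\in V_0^\perp$ for $r\in\mathcal R$. So (i) gives $\eta_{\bar r}(\theta)=\eta_r(\theta)<c(\theta)$, a contradiction.

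At a zero $\theta\in U_i$, (4.5) and (2.2) give $0\ge-C|\theta-\theta_i|+(\varepsilon\kappa/h)|\theta-\theta_i|^2$. Thus $|\theta-\theta_i|\le Ch$. On this ball $f_h$ is strictly convex, by (3.4), and non-negative. It therefore has at most one zero there. ∎

## 5 Exact Sparse Representation Recovery

In this section $A(\theta_1),\dots,A(\theta_n)$ are linearly independent, as in [8]. Then $\Pi=\{m^0\}$.

**Theorem 5.1 (Recovery without a source condition).** *Suppose that the NDHC holds. There are $\alpha,\lambda_0,C>0$ such that, for $(\lambda,w)\in N_{\alpha,\lambda_0}$, problem (1.1) has a unique solution. This solution has a unique representation, which is of the form*

$$u_\lambda=\sum_{i=1}^nm_i^\lambda\,e(\theta_i^\lambda),\qquad m_i^\lambda>0,$$

*and*

$$|m_i^\lambda-m_i^0|\le C\lambda^{1/3},\qquad C^{-1}\lambda^{1/3}\le\max_i|\theta_i^\lambda-\theta_i|\le C\lambda^{1/3}.$$

*If moreover $\lambda\to0$ and $\lambda^{-2/3}w\to W$, then*

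$$\theta_i^\lambda=\theta_i-\lambda^{1/3}H_i(p_*(W))^{-1}g_i+o(\lambda^{1/3}),$$

*where $g$ is the unique minimizer of $E(\cdot,p_*(W))$ on $\mathcal D$.*

*Proof.* By (4.2) and linear independence, every minimizer satisfies $\gamma(U_i)=m_i^0+O(h)>0$. By Lemma 4.4 and (3.2), it has exactly one atom $\theta_i^\lambda$ in each $U_i$ and no other mass. These points are the zeros of $f_h$, so they do not depend on the minimizer.

For small $h$ the vectors $A(\theta_i^\lambda)$ remain independent. Since $A\gamma$ is determined by $p_h$, the weights are unique too. The bounds on the positions follow from (4.1).

Finally, let $z_h=(\theta_i^\lambda-\theta_i)/h$. By (3.4),

$$0=\nabla f_h(\theta_i^\lambda)=g_i^h+H_i(p_h)z_h+o(1).$$

By Lemma 4.4, $E(\cdot,p_*(W))$ is a positive definite quadratic form. So $g^h\to g$ by Theorem 3.5, and the expansion follows. ∎

For the converse, we drop the inequality constraint and define the *precertificate*

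$$p_V(W)=\operatorname*{argmin}_{p\in V_1^\perp}\ \tfrac12\|p-W\|^2+F(p).$$

Since $F$ is invariant under translations in $V_2^\perp$, we have $p_V(0)\in V_2$. So $p_V(0)$ solves a finite-dimensional convex problem. By convexity, condition (ii) of the NDHC holds if and only if $p_V(0)$ is interior to $\mathcal C$ in $V_1^\perp$. The next theorem shows that $p_V(0)\in\mathcal C$ is necessary for recovery without noise.

**Theorem 5.2 (Sharpness).**

*(a) Suppose that, along a sequence with $\lambda\to0$ and $\lambda^{-2/3}w\to W$, problem (3.1) has minimizers supported on at most $n$ points. Then $p_V(W)=p_*(W)\in\mathcal C$.*

*(b) If $A(\Theta)\not\subset V_2$, there is $W\in Y$ such that, for $w=\lambda^{2/3}W$ and all small $\lambda$, every minimizer of (3.1) has more than $n$ points in its support.*

*Proof.* (a) Put $\bar p=p_*(W)$. By Theorem 4.1, the minimizers have the form $\gamma=\sum_im_i^h\delta_{\theta_i+hz_i^h}$, with $m^h\to m^0$ and $z^h$ bounded. We may assume $z^h\to z$.

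For $p\in V_1^\perp$, expand $\eta_p$ to second order in $(p,A\gamma-y_0)/h^2$. Using (4.3), we get

$$(p,W-\bar p)=-\tfrac12\sum_im_i^0\,z_i\cdot H_i(p)z_i.$$

For $r\in\mathcal R$, expand $c-\eta_r$ to first order in the identity $\int(c-\eta_r)\,d\gamma=G(u_\lambda)-G(u_0)+O(h^2)$. Using (4.3) again, we get

$$\sum_im_i^0\,g_i\cdot z_i=-2F(\bar p)\quad\text{for all }g\in\mathcal D.$$

Now use $z_i$ as a test vector in the definition of $Q$. With (3.7), this gives

$$F(p)\ge2F(\bar p)+(p,W-\bar p)=F(\bar p)+(p-\bar p,W-\bar p)\quad\text{for all }p\in V_1^\perp.$$

This is the optimality condition that characterizes $p_V(W)$.

(b) Choose $\theta$ such that the projection $b$ of $A(\theta)$ onto $V_2^\perp$ is non-zero. By translation invariance, $p_V(Lb)=p_V(0)+Lb$. For large $L$ this vector has positive scalar product with $A(\theta)$, so it is not in $\mathcal C$. Apply (a) with $W=Lb$. ∎

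**Remark 5.3.** Unlike [16], the theorem of [8] does not ask the first derivatives of the measurements to be linearly independent. Our results describe what can happen when they are dependent. Indeed, if the values and first derivatives of $A$ at the $\theta_i$ are independent and $A(Z)\subset V_0$, then $0\in g(\mathcal R)$, and the source condition holds.

## 6 Examples

### 6.1 Pairs of measures and transport regularizers

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry its Haar probability measure. Take $\Theta=\mathbb T^d\times\mathbb T^d$ and $e(x,y)=(\delta_x,\delta_y)$. Then $G(\mu,\nu)$ is the optimal transport cost for $c$, and representations are optimal plans. The choice $d=1$, $c=2+\operatorname{dist}$ is the regularizer of [8, Section 6.3]. As there, $Y=L^2\times L^2$ and

$$K(\mu,\nu)=\Big(\int k_1(x-\cdot)\,d\mu(x),\ \int k_2(y-\cdot)\,d\nu(y)\Big),\qquad k_1,k_2\in C^2(\mathbb T^d).$$

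We assume that no Fourier coefficient of $k_1$ or $k_2$ vanishes. Then $K$ is injective, so the solution $(\mu_\lambda,\nu_\lambda)$ of (1.1) is unique. We identify $p$ with $K_*p=(\varphi,\psi)$, so that

$$\eta_p(x,y)=\varphi(x)+\psi(y),\qquad\|p\|^2=\|\varphi\|_1^2+\|\psi\|_2^2,\qquad\|\varphi\|_j^2:=\sum_l\frac{|\hat\varphi(l)|^2}{|\hat k_j(l)|^2}.$$

These norms control the $C^2$ norm and are finite on trigonometric polynomials.

Let $\mu_0,\nu_0$ be non-zero positive measures of equal mass, with finite supports $S_1,S_2$. We call the elements of the disjoint union $S_1\sqcup S_2$ *spikes*. Let $\theta_i=(x_i,y_i)$ list the pairs charged by at least one optimal plan, and let $m^0$ be an optimal plan charging all of them. We assume that $c$ is $C^2$ near each $\theta_i$.

The $\theta_i$ are the edges of a bipartite graph on the spikes. We say that the edge $\theta_i$ exerts the *force* $\nabla_xc(\theta_i)$ on $x_i$ and the force $\nabla_yc(\theta_i)$ on $y_i$. A spike is *branching* if the forces exerted on it are not all equal.

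**Proposition 6.1.** *Assumption 2.1 holds, and $\Pi$ is the set of optimal plans. The source condition holds if and only if no spike is branching. Otherwise $0\notin\mathcal D$.*

*Proof.* As in [12], take $q=(-P_1,-P_2)$, where

$$P_j(x)=\prod_{x'\in S_j}\sum_{l=1}^d\big(1-\cos(x^l-x'^l)\big).$$

Then $Z=S_1\times S_2$.

By the Goldman–Tucker theorem [18], a solvable linear program has a strictly complementary pair of primal and dual solutions. So the finite transport problem has potentials with $\varphi(x)+\psi(y)\le c(x,y)$ on $Z$, and equality exactly at the $\theta_i$. These values can be interpolated by trigonometric polynomials with arbitrary gradients $\xi$ on $S_1$ and $\xi'$ on $S_2$. Hence $\mathcal R\ne\emptyset$, and

$$g(\mathcal R)=\mathcal D=\Big\{\big(\nabla_xc(\theta_i)-\xi_{x_i},\ \nabla_yc(\theta_i)-\xi'_{y_i}\big)_i:\ \xi,\xi'\text{ arbitrary}\Big\}.\tag{6.1}$$

Now use Proposition 3.1 and the injectivity of $K$. ∎

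Given $m\in\Pi$, the *force distribution* at $x\in S_1$ is $\rho_x=\sum_{i:x_i=x}m_i\delta_{\nabla_xc(\theta_i)}$. It is defined likewise on $S_2$. We will use the condition

**(U)** the measures $\rho_x$ do not depend on $m\in\Pi$.

**Remark 6.2 (Generic configurations).** Let $c=2+\operatorname{dist}^a$ with $a\ge1$. For almost all positions, $c$ is smooth near $S_1\times S_2$. For almost all weights, no proper non-empty subsets of $S_1$ and $S_2$ have equal mass, so the graph is connected.

Suppose $(a,d)\ne(1,1)$. For $y\ne y'$ we have $\nabla_xc(x,y)\ne\nabla_xc(x,y')$ for almost every $x$. Hence, for almost all positions, the forces on each spike are pairwise distinct. Also, the alternating sum of $c$ around a cycle has non-zero gradient almost everywhere, so it is non-zero almost everywhere. The optimal plan is then unique, and its graph is a spanning tree. Some spike branches as soon as there are three spikes, and both measures have a branching spike if $|S_1|,|S_2|\ge2$.

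Suppose $(a,d)=(1,1)$. Then $W_1(\mu_0,\nu_0)$ is the minimum of $\int_0^{2\pi}|J|$ over the primitives $J$ of $\mu_0-\nu_0$ [7]. For almost all positions, no union of arcs between spikes has length $\pi$, so the minimizing $J$ is unique. Every optimal plan has net flux $J$ and no opposite flows, which gives (U). The branching spikes are those where $J$ jumps across zero. For generic weights $J$ vanishes on exactly one arc, so without branching it has constant sign elsewhere. Since zero is a median of $J$, all spikes then lie in a half circle.

Write $H_x=-\nabla^2\varphi(x)$ for $x\in S_1$, and likewise with $\psi$ on $S_2$. Under (U), let $\bar s_x$ be the barycenter of $\rho_x$, and let $\Sigma_x=\int(s-\bar s_x)^{\otimes2}\,d\rho_x$. The matrices $H_i(p)$ are block diagonal, and for $H\succeq0$,

$$\int Q(s-\xi,H)\,d\rho_x=\int Q(s-\bar s_x,H)\,d\rho_x+\rho_x(\mathbb R^d)\,Q(\bar s_x-\xi,H).$$

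So, whenever $F(p)<\infty$, the unique optimal gradients in (6.1) are the $\bar s_x$. For positive definite Hessians we obtain

$$F(p)=\tfrac12\sum_{x\in S_1\sqcup S_2}\operatorname{tr}\big(H_x^{-1}\Sigma_x\big).$$

**Theorem 6.3 (Splitting of the spikes).** *Suppose that some spike is branching. For every $\alpha$ and small $\lambda_0$, uniformly on $N_{\alpha,\lambda_0}$,*

$$\int\operatorname{dist}(\cdot,S_1)^2\,d\mu_\lambda+\int\operatorname{dist}(\cdot,S_2)^2\,d\nu_\lambda\asymp\lambda^{2/3}.$$

*Assume also (U) and $w=o(\lambda^{2/3})$. Let $x\in S_1$ be such that $H_x=H_x(p_*)$ is invertible, which is automatic if $\Sigma_x$ is invertible. Restrict $\mu_\lambda$ to a small ball around $x$ and push it forward by $x'\mapsto\lambda^{-1/3}(x'-x)$. The resulting measures converge narrowly to the image of $\rho_x$ under*

$$s\mapsto-H_x^{-1}(s-\bar s_x).$$

*The same holds for $\nu_\lambda$.*

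*Proof.* The first claim follows from (4.1) and (4.4). If $\Sigma_x$ is invertible, then $F(p_*)<\infty$ forces $\operatorname{Im}H_x=\mathbb R^d$.

By Theorem 4.1, the mass outside $U$ vanishes in the limit, the rescaled restrictions of $\gamma$ to the $U_i$ are tight, and their masses accumulate only in $\Pi$. Let $\theta_i+h(z,z')\in\operatorname{supp}\gamma$, with $x_i=x$ and $(z,z')$ bounded. The gradient of $f_h$ vanishes there, so (3.4) and Theorem 3.5 give

$$\nabla_xc(\theta_i)-\bar s_x+H_xz=o(1).$$

Sum over the edges at $x$ and use (U). ∎

**Theorem 6.4 (Exact number of spikes).** *Suppose that the graph is connected and has a branching spike. Suppose that the components $\varphi_*,\psi_*$ of $p_*$ attain their maxima only on $S_1,S_2$, with negative definite Hessians. Then the NDHC holds. Moreover, for some $\alpha,\lambda_0>0$, the following is true on $N_{\alpha,\lambda_0}$.*

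*(a) If the optimal plan is unique, Theorem 5.1 applies with $n=|S_1|+|S_2|-1$. If also the forces on each spike are pairwise distinct, then $\mu_\lambda$ and $\nu_\lambda$ each consist of exactly $n$ Dirac masses.*

*(b) If $d=1$, $c=2+\operatorname{dist}$ and (U) holds, then each branching spike is replaced by exactly two Dirac masses and every other spike by exactly one. There is no further mass.*

*Proof.* For $(x,y)\in S_1\times S_2$, the vector $e(x,y)$ is the alternating sum of the $e(\theta_i)$ along a path from $x$ to $y$. This gives condition (i). It also shows that $V_1^\perp$ consists of the pairs with zero gradient at the spikes such that, for some $t$, $\varphi=t$ on $S_1$ and $\psi=-t$ on $S_2$. A $C^2$-small perturbation of $p_*$ within this space keeps its maxima at the spikes. This gives condition (ii).

(a) Since $\Pi=\{m^0\}$ and $m^0$ is positive, the $A(\theta_i)$ are independent. So the graph is a tree, and Theorem 5.1 applies. Write $p_h=(\varphi_h,\psi_h)$ and $\theta_i^\lambda=(x_i^\lambda,y_i^\lambda)$. Then

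$$\nabla\varphi_h(x_i^\lambda)=h\nabla_xc(\theta_i^\lambda).\tag{6.2}$$

Edges at $x$ with distinct forces therefore have distinct endpoints $x_i^\lambda$ for small $h$. The same holds for $\nu_\lambda$.

(b) By Lemma 4.4, $\gamma$ has at most one atom near each $\theta_i$ and no other mass. These atoms satisfy (6.2), whose right side is now exactly $\pm h$. For small $\alpha$ and $h$, the function $\varphi_h$ is strictly concave near each $x\in S_1$. So $x_i^\lambda$ depends only on $x_i$ and on the force $s$, and different forces give different points. By (4.2) and (U), the total mass at this point converges to $\rho_{x_i}(\{s\})>0$. The same argument applies to $\nu_\lambda$. ∎

### 6.2 Branching in only one measure

We first eliminate the means from the problem defining $p_*$. Let $\varphi^\circ,\psi^\circ$ be the zero-mean parts of $\varphi,\psi$, and put $M=\max\varphi^\circ+\max\psi^\circ$. A pair belongs to $\mathcal C$ exactly when $\varphi^\circ,\psi^\circ$ are maximal at every point of $S_1,S_2$ and the two means add up to $-M$.

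Let $\omega=\hat k_1(0)^2+\hat k_2(0)^2$. The optimal means are $-M\hat k_j(0)^2/\omega$. Hence, among such zero-mean pairs, $(\varphi_*^\circ,\psi_*^\circ)$ minimizes

$$\tfrac12\|\varphi^\circ\|_1^2+\tfrac12\|\psi^\circ\|_2^2+F(\varphi^\circ,\psi^\circ)+\frac{(\max\varphi^\circ+\max\psi^\circ)^2}{2\omega}.\tag{6.3}$$

**Theorem 6.5 (Loss of sparsity).** *Suppose that $S_1$ contains a branching spike and $S_2$ does not. If $\lambda\to0$ and $w=o(\lambda^{2/3})$, the cardinality of $\operatorname{supp}\nu_\lambda$ tends to infinity. So does the number of extreme points in any representation of the solution.*

*Proof.* In (6.1) we can cancel the second component of every defect. So, on $\mathcal C$, the functional $F$ does not depend on $\psi$. Both maxima in (6.3) are non-negative, hence $\psi_*^\circ=0$.

On the other hand $\varphi_*^\circ\ne0$, because $F(p_*)<\infty$ requires a non-zero Hessian at a branching spike. Thus $M>0$, and $\psi_*$ is the constant $-M\hat k_2(0)^2/\omega$. By (4.3), the measures $\sigma_\lambda=\lambda^{-2/3}(\nu_\lambda-\nu_0)$ satisfy

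$$\hat\sigma_\lambda(0)\to M/\omega>0,\qquad\hat\sigma_\lambda(l)\to0\quad(l\ne0).$$

Fix a set $\Lambda$ of $L$ frequencies. The matrix $(\hat\sigma_\lambda(l-l'))_{l,l'\in\Lambda}$ converges to $(M/\omega)I$, so it has rank $L$ for small $\lambda$. Its rank is at most $|\operatorname{supp}\nu_\lambda|+|S_2|$. Since $L$ is arbitrary, the result follows. ∎

This applies to (1.3), which is uniquely represented by two extreme points with independent measurements. The split spike of $\mu$ fits the data better with slightly more mass. The constraint passes this mass on to $\nu$, where it is least visible when spread uniformly.

### 6.3 Branching in both measures and heat kernels

Let $\Gamma_\tau=\sum_le^{-\tau|l|^2}e^{il\cdot x}$ be the heat kernel. Adding a constant $\beta$ to it gives more weight to the measurement of the total mass.

**Theorem 6.6.** *Suppose that the graph is connected and that both $S_1$ and $S_2$ contain a branching spike. Let $k_1=k_2=\Gamma_\tau+\beta$. If $d=1$, let $\tau>0$ be arbitrary. If $d\ge2$, let $\tau$ be small, depending on $S_1,S_2$. Then the hypotheses of Theorem 6.4 on $p_*$ hold for all large $\beta$.*

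On the circle, no separation between the spikes is required.

*Proof.* Let $\mathcal H$ be the Hilbert space with squared norm $\sum_le^{2\tau|l|^2}|\hat\varphi(l)|^2$. Let $L(S)\subset\mathcal H$ consist of the zero-mean functions that are constant on $S$ and have zero gradient on $S$. Call $\varphi\in L(S)$ *peaked* if it is maximal exactly on $S$, with negative definite Hessians. The peaked functions form an open convex cone in $L(S)$.

Let $(\varphi,\psi)$ minimize the first three terms of (6.3) over $L(S_1)\times L(S_2)$. This problem does not depend on $\beta$. As a function of the matrices $H_x$, the functional $F$ is convex and non-increasing. It is continuous at the Hessians of the zero-mean part of $q$, which is admissible. The subdifferential chain rule therefore gives matrices $M_x\succeq0$ with

$$(\varphi,\zeta)_{\mathcal H}=-\sum_{x\in S_1}\operatorname{tr}\big(M_x\nabla^2\zeta(x)\big)\quad\text{for all }\zeta\in L(S_1).$$

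Thus $\varphi$ is a non-negative combination of Riesz representers of functionals $\zeta\mapsto-\partial_v^2\zeta(x)$. These are peaked by Lemma A.1. Since $S_1$ contains a branching spike, $\varphi\ne0$, so $\varphi$ is peaked. The same holds for $\psi$.

In particular, $(\varphi,\psi)$ is admissible for (6.3). Comparing it with the true minimizer and using strong convexity, we get

$$\|\varphi_*^\circ-\varphi\|_{\mathcal H}^2+\|\psi_*^\circ-\psi\|_{\mathcal H}^2\le\frac{(\max\varphi+\max\psi)^2}{2(1+\beta)^2}.$$

Hence $\varphi_*^\circ$ and $\psi_*^\circ$ are peaked for large $\beta$. ∎

**Remark 6.7 (Dynamic problems).** The proof of Proposition 6.1 works unchanged for $N$ measures, with $\Theta=(\mathbb T^d)^N$. The cost $1+\sum_t\operatorname{dist}(x^t,x^{t+1})^2$ gives the Benamou–Brenier regularizer for measurements at finitely many times, as in [6]. Assume that it is smooth near the optimal trajectories, and that two of them arrive at the same spike from different points. Gluing both to the same continuation produces two optimal trajectories that exert different forces on this spike. So the source condition fails at such a collision, and Theorem 4.1 applies.

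## 7 Conclusions and future perspectives

The source condition is not necessary for exact sparse representation recovery. When it fails through a non-zero defect, the horizon certificate takes the place of the minimal-norm certificate. The displacement is then of order $\lambda^{1/3}$, and the admissible noise is of order $\lambda^{2/3}$. For transport regularizers this is the typical regime, and it separates recovery of the representation from recovery of the support.

Our arguments use finite-dimensional charts near the extreme points of $u_0$, which [8] does not require. It would be useful to remove them, for instance to treat trajectories observed in continuous time. We have also left open the case where the precertificate lies on the boundary of $\mathcal C$, and the rate at which the support grows in Theorem 6.5.

## References

1. S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* 390 (1988).
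2. J. F. Bonnans, A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, 2000.
3. J. Borwein, H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83 (1981).
4. C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.* 29 (2019).
5. K. Bredies, M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. PDE* 59 (2020).
6. K. Bredies, M. Carioni, S. Fanzon, F. Romero. A generalized conditional gradient method for dynamic inverse problems with optimal transport regularization. arXiv:2012.11706.
7. C. Cabrelli, U. Molter. The Kantorovich metric for probability measures on the circle. *J. Comput. Appl. Math.* 57 (1995).
8. M. Carioni, L. Del Grande. A general theory for exact sparse representation recovery in convex optimization. arXiv:2311.08072.
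9. M. Carioni, L. Del Grande. Exact sparse representation recovery in signal demixing and group BLASSO. arXiv:2406.09922.
10. R. Connelly, W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.* 9 (1996).
11. Y. De Castro, V. Duval, R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709.
12. Y. De Castro, F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395 (2012).
13. L. Del Grande, C. Brune, M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785.
14. Q. Denoyelle, V. Duval, G. Peyré. Support recovery for sparse deconvolution of positive measures. arXiv:1506.08264.
15. V. Duval. A characterization of the non-degenerate source condition in super-resolution. arXiv:1712.06373.
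16. V. Duval, G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15 (2015).
17. V. Duval, G. Peyré. Sparse spikes deconvolution on thin grids. arXiv:1503.08577.
18. A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton, 1956.
19. G. Pólya. Qualitatives über Wärmeausgleich. *Z. Angew. Math. Mech.* 13 (1933).
20. S. Vaiter, G. Peyré, J. Fadili. Model consistency of partly smooth regularizers. *IEEE Trans. Inf. Theory* 64 (2018).

## Appendix

### A.1 Complements to Section 6

We use the classical fact that the heat flow on the circle does not increase the number of sign changes of a continuous function [19, 1]. Proving non-degeneracy by counting zeros is in the spirit of [15].

**Lemma A.1.** *Let $S\subset\mathbb T^d$ be finite, $x\in S$, and $v$ a unit vector. Let $\chi$ be the Riesz representer of $\zeta\mapsto-\partial_v^2\zeta(x)$ in $L(S)$. If $d=1$, or if $\tau\le\tau_0(S)$, then $\chi$ is peaked.*

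*Proof.* The reproducing kernel of $\mathcal H$ is $\Gamma_{2\tau}$. So $\chi=\Gamma_{2\tau}*\sigma$, where

$$\sigma=-\partial_v^2\delta_x+\sum_{x'\in S}\big(a_{x'}\delta_{x'}+b_{x'}\cdot\nabla\delta_{x'}\big)\tag{A.1}$$

and $\sum a_{x'}=0$. In particular $\chi\ne0$, and $\partial_v^2\chi(x)=-\|\chi\|^2_{\mathcal H}<0$. Let $t$ be the value of $\chi$ on $S$.

*The case $d=1$.* We claim that, for any $\sigma$ of the form (A.1) and any $t'\ge0$, the function $\Gamma_{2\tau}*\sigma-t'$ has at most $2|S|$ zeros, counted with multiplicity.

Replace the derivatives in (A.1) by finite differences with a small step. Each point of $S$ then contributes at most one positive atom, the signs near $x$ being $(-,+,-)$. Convolve with a narrow tent function and subtract $t'$. The result is positive on at most $|S|$ arcs, so it has at most $2|S|$ sign changes. This bound survives the heat flow and the passage to the limit. It therefore holds for $u(s,\cdot)=\Gamma_s*\sigma-t'$ for all $s>0$.

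If $u(2\tau,\cdot)$ has a zero of order $k$ at $y$, then by Taylor's formula $\varepsilon^{-k}u(2\tau-\varepsilon^2,y+\varepsilon\xi)$ converges to a non-zero multiple of

$$\sum_{2j+l=k}\frac{(-1)^j\xi^l}{j!\,l!}.$$

This is a Hermite polynomial, with $k$ simple real roots. So the zero accounts for $k$ sign changes at slightly earlier times, which proves the claim.

Next we show that $t>0$. Let $\chi^0$ represent the same functional in the subspace $\{\zeta\in\mathcal H:\zeta=\zeta'=0\text{ on }S\}$. It also comes from a distribution of the form (A.1). By the claim with $t'=0$, its only zeros are double zeros on $S$. Since $(\chi^0)''(x)<0$, we get $\chi^0\le0$.

Now $\chi-\chi^0=\Gamma_{2\tau}*\sigma^1$, where $\sigma^1$ is a combination of $\delta_{x'}$ and $\delta'_{x'}$ for $x'\in S$. The total mass of $\sigma^1$ is $-\int\chi^0>0$. Since $\chi-\chi^0$ has value $t$ and derivative zero on $S$,

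$$0<\|\chi-\chi^0\|_{\mathcal H}^2=\langle\sigma^1,\chi-\chi^0\rangle=-t\int\chi^0.$$

Hence $t>0$. By the claim with $t'=t$, the only zeros of $\chi-t$ are double zeros on $S$. Since $\chi''(x)<0$, the function $\chi$ is peaked.

*The case of small $\tau$.* Put $\ell=2\sqrt\tau$ and use the variable $\xi=(y-x')/\ell$ near each $x'\in S$. Up to errors that are exponentially small together with their derivatives, $\Gamma_{2\tau}(y-x')/\Gamma_{2\tau}(0)$ equals $e^{-|\xi|^2/2}$ near $x'$ and zero elsewhere.

Let $\tilde\chi=\ell^2\chi/\Gamma_{2\tau}(0)$, with value $\tilde t$ on $S$, and put $\tilde a=\ell^2a$ and $\tilde b=\ell b$. As $\tau\to0$, the linear system expressing $\chi\in L(S)$ converges to the invertible system

$$\tilde a_{x'}+\mathbf 1_{x'=x}=\tilde t,\qquad\tilde b_{x'}=0,\qquad\sum_{x'}\tilde a_{x'}=0.$$

So $\tilde t\to1/|S|$. Away from $S$, the function $\tilde\chi$ tends to zero uniformly. Near $x'$, it differs from

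$$\Big(\frac1{|S|}-\mathbf 1_{x'=x}\,(v\cdot\xi)^2\Big)e^{-|\xi|^2/2}$$

by $o(1)$ in the $C^2$ norm with respect to $\xi$, uniformly in $v$. This profile has a unique maximum, at $\xi=0$, which is non-degenerate and equal to $1/|S|$. Since $\tilde\chi$ has exactly equal values and zero gradient on $S$, it is peaked for small $\tau$. ∎
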